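# The Value of Price Discrimination in Dynamic Pricing for Myopic Users with Reciprocal Network Effects and Congestion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic pricing schemes for mobile social data often assume an operator who knows the social graph and quotes each user her own price. We determine what this ability is worth. Users are myopic, purchases accumulate irreversibly, social ties are reciprocal and nonnegative, and revenue is undiscounted. The market is stable, meaning that its potential is strictly concave. If the network effects would keep the potential concave even without congestion, then one slowly falling public price, set without knowledge of the network, approaches the optimal discriminatory revenue. If congestion is needed for stability, this can fail. For linear-quadratic utilities, the worst-case ratio of discriminatory to uniform dynamic revenue is exactly $1+\frac14\ln\kappa$, where $\kappa$ is a condition number of the market, and the same falling price attains this guarantee in the limit. Over all stable linear-quadratic markets with at most $N$ users, the worst-case ratio is $2^{\Theta(N)}$. The exponential gap also holds for static pricing, in contrast to the classical bound $N$ for independent markets.

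## I. Introduction

A user of a mobile social service values data more when her friends consume more of it. She values it less when the shared radio network is crowded. The first force, the *network effect*, acts along social ties. The second, the *congestion effect*, acts between all users. An operator has to set prices with both in mind [2].

Xiong, Niyato, Wang, Han and Zhang [1] introduced a dynamic model of this market, with the aim of maximizing long-term revenue. Their operator knows every utility and every social tie, and charges each user an individual price in each period. Time-dependent data plans, however, commonly announce one price to everyone [4]. A footnote in [1] treats uniform pricing as a special case of the same analysis. This leaves open how much revenue an operator loses when it can vary prices over time but not across users.

The difficulty is that a sale cannot be undone. A falling public price first attracts the users with high intrinsic value. Their traffic may then crowd out a tightly connected group that would have been more profitable. We quantify this loss for myopic users, reciprocal ties, stable markets and undiscounted revenue. Our contributions are the following.

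- **Discrimination can be worthless.** Let $\theta<1$ be the fraction of congestion needed to offset the network effects. One public price that falls slowly enough earns arbitrarily close to a fraction $1-\theta$ of the optimal discriminatory revenue, or more (Theorem 1). Private utilities and congestion may be nonlinear. For $\theta=0$, neither discrimination nor knowledge of the graph has any value.
- **The worst-case loss is exactly logarithmic.** For linear-quadratic utilities with condition number $\kappa$, the same scheme loses at most a factor $1+\frac14\ln\kappa$ in the limit. No uniform scheme has a better guarantee, even with complete information (Theorem 2). In terms of $\theta$, we determine the worst case up to an additive constant of one.
- **Discrimination can be worth exponentially much.** Over linear-quadratic markets with at most $N$ users, the worst-case loss is $2^{\Theta(N)}$, for dynamic and for static pricing (Theorem 3). In the static problem, the right to refuse service reduces it to at most $N$ (Proposition 5).

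Section II discusses earlier work, and Section III sets up the model. Section IV analyzes the falling price. Section V proves the exponential gap. Section VI evaluates a small market exactly, and Section VII concludes.

## II. Related Works

Candogan, Bimpikis and Ozdaglar [3] studied static uniform and discriminatory prices under linear-quadratic network effects. In their model every user's demand decreases with the price. Gong, Duan and Chen [2] added congestion, under which this monotonicity can fail. Huang, Mani and Wang [5] studied the value of static discrimination in large random networks. Dynamic pricing of an indivisible good over a network has been considered with individual offers [6], public prices [7], [8], and forward-looking buyers [9]. We use the divisible, cumulative demand of [1].

The closest bounds come from third-degree price discrimination. Malueg and Snyder [10] proved the tight profit ratio $N$ for $N$ independent markets with continuous demand and superadditive cost, and also studied rationing. Bergemann, Castro and Weintraub [11] obtained the ratio $2$ for concave profits on a common support. Gallego and Berbeglia [12] obtained a ratio logarithmic in the spread of optimal prices, under a substitution condition. These results are static and do not cover a general mixture of complements and substitutes.

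Several of our tools are classical. Extracting surplus with a falling price is price skimming; see [13] for a version with strategic buyers. Without congestion, Theorem 1 amounts to skimming combined with the monotonicity found in [3] and, more generally, in [14]. We use an exact potential [15], and our logarithmic example adapts the equal-revenue demand curve.

Parametric programs are known to have exponentially many breakpoints in the worst case [16], [17]. That alone gives no revenue gap, because the breakpoints may all lie at comparable prices. We need exponentially many price *scales* that contribute equally. To obtain them we build a new small extended formulation, inspired by the doubling constructions of [18], [19].

## III. System Model

### A. Basic static model

There are $N$ users. A consumption profile is $y\in\mathbb R^N_+$, and total traffic is $S(y)=\mathbf 1^\top y$. Before payments, user $i$ has utility

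$$u_i(y)=f_i(y_i)+\sum_j g_{ij}y_iy_j-C(S(y)).$$

Here $g_{ij}=g_{ji}\ge0$ and $g_{ii}=0$. The functions $f_i$ and $C$ are continuously differentiable and vanish at zero, and $C$ is convex. With $G=(g_{ij})$, define

$$F(y)=\sum_i f_i(y_i)+\tfrac12y^\top Gy,\qquad \Phi(y)=F(y)-C(S(y)).$$

Then $\partial_iu_i=\partial_i\Phi$, so $\Phi$ is a potential.

**Assumption 1 (stability).** The potential $\Phi$ is strictly concave on $\mathbb R^N_+$, and $\Phi(y)/S(y)\to-\infty$ as $S(y)\to\infty$.

This assumption is in force throughout. Let $y^*$ be the maximizer of $\Phi$.

The *linear-quadratic* (LQ) market of [1] has $f_i(y_i)=a_iy_i-b_iy_i^2$ and $C(S)=\frac c2S^2$, with $a_i,b_i>0$ and $c\ge0$. Writing $\Lambda=\operatorname{diag}(2b_i)$, we have

$$\Phi(y)=a^\top y-\tfrac12y^\top My,\qquad M=\Lambda-G+c\mathbf 1\mathbf 1^\top .$$

Stability then means that $M$ is positive definite, and we write $\|y\|^2=y^\top My$. The boundedness condition used in [1] is $M\mathbf 1>0$. The markets in our lower bounds satisfy both conditions.

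### B. Dynamic model extension

Cumulative consumption starts at $y^0=0$. In period $k$, the operator chooses a set of users and offers each a real unit price $p_i^k$. These users buy amounts $x_i^k\ge0$, the others buy nothing, and $y^k=y^{k-1}+x^k$. Offering to one user at a time gives sequential visits in any order.

Users are myopic: they play a Nash equilibrium for the payoffs $u_i(y^k)-p_i^kx_i^k$. For every user who receives an offer, this means

$$\partial_i\Phi(y^k)\le p_i^k,\quad\text{with equality if }x_i^k>0. \tag{1}$$

These are the optimality conditions for maximizing $\Phi(y^{k-1}+x)-\sum_i p_i^kx_i$. The equilibrium therefore exists and is unique.

The revenue of the first $T$ periods is $R_T=\sum_{k\le T}\sum_ip_i^kx_i^k$. Let $\Pi^*$ be its supremum over all schemes and horizons.

**Proposition 1.** *Every scheme satisfies $R_T\le\Phi(y^T)$, and $\Pi^*=\Phi(y^*)$. In an LQ market, the optimal one-period revenue is $\Pi^*/2$.*

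*Proof.* See Appendix A.

A scheme is *uniform* if in each period all users are offered the same price $p_k$. Let $\Pi_u$ be the supremum of revenue over uniform schemes, which may depend on all market parameters. The dynamics are deterministic, so adaptivity and randomization add nothing. We call $\Pi^*/\Pi_u$ the *value of price discrimination*.

By (1), after a uniform sale at price $p$, the next sale requires a lower price. We may delete periods without sales and stop before the first nonpositive price. To bound $\Pi_u$, it therefore suffices to consider schemes with

$$p_1>\dots>p_T>0,\qquad\text{and hence}\qquad \Phi(y^k)\ge R_k\ge0. \tag{2}$$

## IV. Descending Uniform Pricing Scheme

### A. Problem formulation

We compare $\Pi^*$ with a scheme that needs only an upper bound on the initial marginal utilities.

> **Algorithm 1: Descending uniform pricing**
>
> 1. Choose $\beta\in(0,1)$ and a positive $p_0\ge\max_i\partial_i\Phi(0)$.
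> 2. In period $k=1,2,\dots$, offer every user the price $p_k=\beta^kp_0$.

Define the *offset ratio* $\theta$ as the least number in $[0,1]$ for which $F(y)-\theta C(S(y))$ is concave along every nonnegative direction. If $F$ is concave, then $\theta=0$, whatever the congestion.

In an LQ market, put

$$\mu=\min\{x^\top Mx:\ x\ge0,\ S(x)=1\}>0 .$$

Then $\theta=0$ if $c\le\mu$, and $\theta=1-\mu/c$ otherwise. Replacing $x$ by its entrywise absolute value does not increase $x^\top(\Lambda-G)x$. Hence $\theta=0$ exactly when $\Lambda-G$ is positive semidefinite, that is, when $\Lambda^{-1}G$ has spectral radius at most one.

**Theorem 1.** *Suppose that Assumption 1 holds and $\theta<1$. For every $T$, Algorithm 1 earns*

$$R_T\ge\beta(1-\theta)\big(\Pi^*-p_TS(y^*)\big).$$

*In particular, $\Pi_u\ge(1-\theta)\Pi^*$, and $\Pi_u=\Pi^*$ when $\theta=0$.*

*Proof.* Let $c_k=C'(S(y^k))$, and let $q_k=p_k+c_k$ be the price including marginal congestion. By (1), $\nabla F(y^k)\le q_k\mathbf 1$, with equality on the support of $x^k$. The inequality also holds for $k=0$. We claim that

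$$q_k-\theta c_k\le q_{k-1}-\theta c_{k-1}. \tag{3}$$

If $x^k=0$, this follows from $p_k<p_{k-1}$. Otherwise, concavity of $F-\theta C(S)$ along $x^k$ gives

$$(x^k)^\top\big(\nabla F(y^k)-\theta c_k\mathbf 1\big)\le(x^k)^\top\big(\nabla F(y^{k-1})-\theta c_{k-1}\mathbf 1\big).$$

Dividing by $S(x^k)$ proves (3). Summing (3) and substituting $c_k=q_k-p_k$, we obtain for $k\le T$

$$q_T-q_k\le\frac{\theta}{1-\theta}(p_k-p_T)\le\frac{\theta}{1-\theta}\,p_k .$$

Take a user $i$ with $y_i^T>0$, and let $k\le T$ be the period of her last purchase. Since then only other users have bought. Because $G\ge0$,

$$\partial_iF(y^T)\ge\partial_iF(y^k)=q_k. \tag{4}$$

Thus $-\partial_i\Phi(y^T)\le q_T-q_k\le\frac{\theta}{1-\theta}p_k$. She has paid at least $p_ky_i^T$ in total. Summing over users gives

$$-\nabla\Phi(y^T)^\top y^T\le\frac{\theta}{1-\theta}R_T .$$

By concavity and (1),

$$\Phi(y^T)\le\sum_{k\le T}\nabla\Phi(y^{k-1})^\top x^k\le\sum_{k\le T}p_{k-1}S(x^k)\le R_T/\beta. \tag{5}$$

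Using concavity once more,

$$\Pi^*\le\Phi(y^T)+\nabla\Phi(y^T)^\top(y^*-y^T)\le\Big(\frac1\beta+\frac{\theta}{1-\theta}\Big)R_T+p_TS(y^*).$$

The coefficient of $R_T$ is at most $1/(\beta(1-\theta))$. ∎

For $\theta=0$ and $\beta=1-\varepsilon$, a fraction $1-2\varepsilon$ of the optimum is reached within $\lceil\varepsilon^{-1}\ln(p_0S(y^*)/(\varepsilon\Pi^*))\rceil$ periods. The bilinear form of the network effects entered only through (4). The theorem therefore holds for any continuously differentiable supermodular $F$ with $F(0)=0$.

Reciprocity cannot be dropped. Take $C=0$, $u_1=-y_1^2/2$ and $u_2=y_2-y_2^2/2+gy_1y_2$, with $0<g<1$. Uniform schemes earn at most $1/2$. Gradually subsidizing user 1 before selling to user 2 earns nearly $1/(2(1-g^2))$.

### B. The exact worst case for linear-quadratic utilities

Define the *condition number* of an LQ market by

$$\kappa=\frac{\max_iM_{ii}}{\mu}=\frac{2\max_ib_i+c}{\mu}\ \ge\ \frac1{1-\theta}.$$

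It does not depend on the intrinsic values $a_i$.

**Theorem 2.** *(a) In every stable LQ market, the total revenue $R_\infty$ of Algorithm 1 satisfies*

$$\frac{\Pi^*}{R_\infty}\le\frac1\beta\min\Big\{1+\frac14\ln\kappa,\ \ 2+\frac14\ln\frac1{1-\theta}\Big\}.$$

*(b) For every $\bar\kappa>1$, there are stable LQ markets with $\kappa\le\bar\kappa$ in which $\Pi^*/\Pi_u$ is arbitrarily close to $1+\frac14\ln\bar\kappa$.*

The markets in (b) have $\theta\le1-1/\bar\kappa$. Hence the worst case over $\theta\le\bar\theta$ is at least $1+\frac14\ln\frac1{1-\bar\theta}$, and exceeds this by at most one. In particular, no positive threshold can replace $\theta=0$ in the last claim of Theorem 1.

*Proof.* Part (b) is proved in Appendix D. For (a), discard the initial periods without sales, renumber, and reset $p_0=\max_ia_i$. Then $\beta p_{k-1}\le p_k<p_{k-1}$ for all $k$. Put

$$\Delta_k=p_{k-1}-p_k,\qquad s_k=S(x^k)/\Delta_k .$$

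*Step 1: the slopes $s_k$.* Since $Mx^k=\nabla\Phi(y^{k-1})-\nabla\Phi(y^k)$, condition (1) gives

$$\|x^k\|^2\le\Delta_kS(x^k)=\Delta_k^2s_k,\qquad (x^k)^\top Mx^{k+1}\ge\Delta_{k+1}\Delta_ks_k. \tag{6}$$

The first inequality and $\|x^k\|^2\ge\mu S(x^k)^2$ give $s_k\le1/\mu$.

Let $\bar M=\max_iM_{ii}$, which is the largest entry of $M$. A user with $a_i=p_0$ has $\Delta_1\le(Mx^1)_i\le\bar MS(x^1)$. Hence $s_1\ge1/\bar M$.

The Cauchy–Schwarz inequality applied to (6) gives $s_k\le\sqrt{s_ks_{k+1}}$. Therefore

$$1/\bar M\le s_1\le s_2\le\dots\le1/\mu .$$

*Step 2: the optimum is bounded by the length of the path.* The sequence $y^k$ is nondecreasing, and it is bounded by (2). Its limit satisfies $a\le My^\infty$ by (1). Thus

$$\Pi^*\le(y^*)^\top My^\infty-\tfrac12\|y^*\|^2\le\tfrac12\|y^\infty\|^2. \tag{7}$$

Let $\sigma(p)=\sqrt{s_k}$ on $(p_k,p_{k-1}]$, and let $\sigma(p)=0$ for $p>p_0$. By (6) and $p_k\ge\beta p_{k-1}$,

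$$\|y^\infty\|\le\int_0^\infty\sigma(p)\,dp,\qquad R_\infty\ge\beta\int_0^\infty p\,\sigma(p)^2\,dp .$$

Proposition 2 below yields $\|y^\infty\|^2\le(2+\frac12\ln\kappa)R_\infty/\beta$. With (7), this is the first bound.

*Step 3: the bound in $\theta$.* By Theorem 1, we may assume $\theta>0$, so that $\mu=c(1-\theta)$. Let $h$ be the number of periods with $s_k\le1/c$. By Step 1 they come first. Let $R'$ be their revenue, and let $R''=R_\infty-R'$.

In these periods $q_k-q_{k-1}=\Delta_k(cs_k-1)\le0$. For finite $k\le h$, inequality (4) then shows that $\partial_i\Phi(y^k)\ge p_k>0$ whenever $y_i^k>0$. Hence $a^\top y^k\ge\|y^k\|^2$, and (5) gives

$$\tfrac12\|y^k\|^2\le\Phi(y^k)\le R'/\beta .$$

If $h=\infty$, then (7) finishes the proof. Otherwise, apply Proposition 2 to the later periods, in which $1/c<s_k\le1/\mu$. With $B=2+\frac12\ln\frac1{1-\theta}$, we obtain

$$\|y^\infty\|\le\sqrt{2R'/\beta}+\sqrt{BR''/\beta}\le\sqrt{(2+B)R_\infty/\beta}.$$

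The second bound follows from (7). ∎

**Proposition 2.** *Let $0<\sigma_0\le\sigma_1$. If $\sigma:(0,\infty)\to\{0\}\cup[\sigma_0,\sigma_1]$ is measurable with bounded support, then*

$$\Big(\int\sigma\,dp\Big)^2\le\Big(2+\ln\frac{\sigma_1}{\sigma_0}\Big)\int p\,\sigma^2\,dp .$$

*Proof.* See Appendix B.

Both of our lower bounds use the fact that network effects and congestion together can simulate any positive definite interaction.

**Proposition 3.** *Let $H$ be a symmetric positive definite $m\times m$ matrix, let $v\in\mathbb R^m$ be strictly positive, and let $b>0$. There is a stable LQ market of $m$ pairs of users, with all $b_i=b$ and $c=\max_jH_{jj}$, that has the following properties.*

1. *Under every uniform scheme, the vector $z^k$ of pair totals obeys (1) for $\Psi(z)=v^\top z-\frac12z^\top Hz$, and $\Phi(y^k)=\Psi(z^k)$.*
2. *$\Pi^*=\max_{z\ge0}\Psi(z)$ and $\mu=\min\{z^\top Hz:z\ge0,\ S(z)=1\}$.*
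3. *If $H\mathbf 1>0$, then $M\mathbf 1>0$.*

*Proof.* See Appendix C.

## V. Exponential Value of Price Discrimination

### A. Problem formulation and main bound

We now bound the number of users and leave $\kappa$ free. With independent users, a uniform price can be aimed at the most profitable one, so the loss is at most linear in $N$. Interactions change this order of growth.

**Theorem 3.** *For $N\ge2$, let $\Gamma_N$ be the supremum of $\Pi^*/\Pi_u$ over stable LQ markets with at most $N$ users. Then*

$$\frac1{24}\,2^{\lfloor(N-2)/12\rfloor}\le\Gamma_N\le2^{N+1}.$$

*Over the same markets, the supremum of the ratio of static discriminatory revenue to static uniform revenue lies between $\frac1{48}2^{\lfloor(N-2)/12\rfloor}$ and $2^N$.*

The lower bound uses $K$ consumption bundles that compete for one resource. Bundle $j$ has value $j$ per unit of load on that resource. It also needs far more data than bundle $j-1$, so it becomes attractive only at a far lower unit price. A discriminating operator sells bundle $K$ alone and earns about $K^2/2$. A uniform price earns only a constant per unit of load, and hence $O(K)$ in total. The next proposition encodes all $K$ bundles in $O(\log K)$ variables.

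**Proposition 4.** *Let $n\ge0$ and $K=2^n$. There exist $m\le6n+1$, a matrix $A$ with $m$ columns and $A\mathbf 1=0$, strictly positive vectors $w,v\in\mathbb R^m$, and numbers $1=d_1<\dots<d_K$, such that $\mathcal K=\{z\ge0:Az=0\}$ has the following properties.*

1. *For each $j\le K$, some $e^j\in\mathcal K$ has $w^\top e^j=1$, $v^\top e^j=j$ and $S(e^j)=d_j$.*
2. *Every $z\in\mathcal K$ satisfies $v^\top z\le Kw^\top z$, and $v^\top z\le jw^\top z+S(z)/d_j$ for all $j\le K$.*

*Proof.* See Appendix E.

*Proof of Theorem 3.* **Upper bound.** Let $y(p)$ be the one-period demand at the uniform price $p$, and let $R_s=\max_{p\ge0}pS(y(p))$. The function $p\mapsto\max_{y\ge0}\{\Phi(y)-pS(y)\}$ has derivative $-S(y(p))$. Hence

$$\Pi^*=\int_0^{\max_i a_i}S(y(p))\,dp .$$

For each set $I$ of users, the prices at which $y(p)$ has support $I$ are described by linear inequalities. They form an interval on which $y(p)$ is affine. Within the range of integration, an interval with midpoint $\bar p$ has length at most $2\bar p$. It therefore contributes at most $2\bar pS(y(\bar p))\le2R_s$. Thus $\Pi^*\le2^{N+1}R_s\le2^{N+1}\Pi_u$.

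**Lower bound.** Take $n=\lfloor(N-2)/12\rfloor$ in Proposition 4. For $\varepsilon>0$, put

$$E=\varepsilon^{-1}A^\top A+\varepsilon I,\qquad H=ww^\top+E .$$

Then $H$ is positive definite and $H\mathbf 1>0$. Proposition 3 gives a market with at most $12n+2\le N$ users. Below, $o(1)$ denotes a quantity that tends to zero with $\varepsilon$, for fixed $n$, *uniformly over all schemes and periods*. Since $Ae^K=0$,

$$\Pi^*\ge\Psi(Ke^K)=K^2/2-o(1). \tag{8}$$

By Farkas' lemma and property 2, there are vectors $\xi_1,\dots,\xi_{K+1}$, independent of $\varepsilon$, such that $v\le Kw+A^\top\xi_{K+1}$ and

$$v\le jw+\mathbf 1/d_j+A^\top\xi_j\qquad(1\le j\le K+1). \tag{9}$$

Here $d_{K+1}=\infty$.

Consider a uniform scheme satisfying (2). Write $x^k=z^k-z^{k-1}$, and let $t_k=w^\top z^k$ be the load. From $\Psi(z^k)\ge0$ we get

$$t_k^2+\varepsilon^{-1}|Az^k|^2\le2v^\top z^k,$$

where $|\cdot|$ is the Euclidean norm. As $w>0$, this bounds $z^k$ independently of $\varepsilon$. Consequently $Az^k=o(1)$. The bound $v\le Kw+A^\top\xi_{K+1}$ then gives $t_k\le2K+o(1)$.

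Let $j=j(k)$ be the least index with $p_k\ge2/d_j$. It is nondecreasing in $k$. We claim that

$$t_k\ge j-3-o(1). \tag{10}$$

This is trivial for $j=1$. For $j\ge2$, multiply the inequality $v-t_kw-Ez^k\le p_k\mathbf 1$ by $e^{j-1}$. Since $Ee^{j-1}=\varepsilon e^{j-1}$, we obtain $j-1-t_k-o(1)\le p_kd_{j-1}<2$, which is (10).

By (1) and (9),

$$p_kS(x^k)=(v-t_kw-Ez^k)^\top x^k\le(j-t_k)\,w^\top x^k+\tfrac12p_kS(x^k)+\xi_j^\top Ax^k-(z^k)^\top Ex^k .$$

Use (10) and sum over $k$. This gives

$$\tfrac12R_T\le(3+o(1))\,t_T+\sum_k\xi_{j(k)}^\top Ax^k-\sum_k(z^k)^\top Ex^k .$$

The first sum telescopes on each of the at most $K+1$ runs on which $j(k)$ is constant, so it is $o(1)$. By convexity, the second sum is at least $\frac12(z^T)^\top Ez^T\ge0$. Hence $\Pi_u\le12K+o(1)$. Together with (8), this gives $\Gamma_N\ge K/24$.

The static claims follow because $R_s\le\Pi_u$ and the static discriminatory revenue is $\Pi^*/2$. ∎

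By Theorem 2, any market with an exponential gap has a doubly exponential condition number. Theorem 3 thus rules out guarantees polynomial in $N$ alone, while Theorem 2 is the relevant bound for moderately conditioned markets.

### B. Refusing service

The exponential gap depends on the obligation to offer the price to everyone.

**Proposition 5.** *In every stable LQ market, one price offered once to a suitable subset of users earns at least $\Pi^*/(2N)$. This is a fraction $1/N$ of the static discriminatory revenue.*

*Proof.* See Appendix F.

## VI. Performance Evaluation

We illustrate the threshold with a market that can be solved by hand. There are three users, with $a=(4,2,2)$, all $b_i=1$ and $c=1$. The only tie is $g_{23}=g$. Let $z=y_2+y_3$. On profiles with $y_2=y_3$, the marginal utility of user 1 is $4-3y_1-z$, and that of each other user is $2-y_1-(2-g/2)z$.

| $g$ | $\theta$ | Static uniform | Static discriminatory | Algorithm 1, $\beta\to1$ | $\Pi^*$ |
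|---|---|---|---|---|---|
| 0 | 0 | 4/3 | 7/5 | 14/5 | 14/5 |
| 2 | 0 | 4/3 | 3/2 | 3 | 3 |
| 3 | 1/2 | 4/3 | 2 | 7/2 | 4 |

In each row, user 1 buys alone until the price reaches $1$. In the limit $\beta\to1$, she then holds one unit and has paid $5/2$.

For $g\le2$, the optimum gives her at least one unit, so nothing is lost. For $g=3$, the optimum is $(y_1,z)=(0,4)$. Her purchase cannot be reversed, and the falling price ends at $(1,2)$. The loss is $1/2$.

## VII. Conclusion

We have determined the worst-case value of price discrimination in stable markets with myopic users, reciprocal ties and undiscounted revenue. When the network effects need no congestion to contain them, one falling public price is asymptotically optimal. For linear-quadratic utilities, the worst-case ratio is exactly $1+\frac14\ln\kappa$ in terms of the condition number, and $2^{\Theta(N)}$ in terms of the number of users. The base of the exponential and the exact dependence on $\theta$ remain open. Our results do not cover forward-looking users, discounting, or the delayed-influence variant of [1].

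## Appendix

### A. Proof of Proposition 1

By (1) and concavity, the revenue of period $k$ is $\nabla\Phi(y^k)^\top x^k\le\Phi(y^k)-\Phi(y^{k-1})$. Summing gives $R_T\le\Phi(y^T)$.

Conversely, the prices $p^k=\nabla\Phi(ky^*/T)$ induce $y^k=ky^*/T$. Their revenue is a Riemann sum for $\int_0^1\nabla\Phi(ty^*)^\top y^*\,dt=\Phi(y^*)$.

In one period, any $y\ge0$ can be induced. In an LQ market it earns $(a-My)^\top y=\frac12\Phi(2y)$, whose maximum is $\Pi^*/2$. ∎

### B. Proof of Proposition 2

Maximizing over the allowed values of $\sigma$ gives

$$2\sigma-p\sigma^2\le\begin{cases}2\sigma_1-p\sigma_1^2,&p\le1/\sigma_1,\\ 1/p,&1/\sigma_1\le p\le1/\sigma_0,\\ \max\{2\sigma_0-p\sigma_0^2,\,0\},&p\ge1/\sigma_0.\end{cases}$$

The three pieces have integrals $3/2$, $\ln(\sigma_1/\sigma_0)$ and $1/2$. The same bound applies to $\tau\sigma$ for any $\tau>0$, so

$$2\tau\int\sigma\,dp-\tau^2\int p\sigma^2\,dp\le2+\ln(\sigma_1/\sigma_0).$$

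The claim is trivial if $\sigma=0$ almost everywhere. Otherwise take $\tau=\int\sigma\,dp\big/\int p\sigma^2\,dp$. ∎

### C. Proof of Proposition 3

Create users $j$ and $j'$ with $a_j=a_{j'}=v_j$, and put $z_j=y_j+y_{j'}$. Let $\eta_j=c+2b-H_{jj}>0$, and define the symmetric matrix $M$ by

$$y^\top My=z^\top Hz+\sum_j\eta_j(y_j-y_{j'})^2 .$$

This matrix is positive definite, and every diagonal entry equals $c+2b$. Every off-diagonal entry is either some $H_{jl}$ or some $H_{jj}-\eta_j$, and so is at most $c$. Thus $g_{il}=c-M_{il}$, for $i\ne l$, defines nonnegative reciprocal ties.

The market is invariant under exchanging $j$ and $j'$. By uniqueness of equilibrium, a uniform scheme keeps $y_j=y_{j'}$. On such profiles $\Phi=\Psi$ and $\partial_j\Phi=\partial_j\Psi$, which proves property 1.

For given pair totals, the equal split minimizes $y^\top My$. This proves property 2. Finally, $(M\mathbf 1)_j=(M\mathbf 1)_{j'}=2(H\mathbf 1)_j$. ∎

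### D. Proof of Theorem 2(b)

Fix $0<L<\frac12\ln\bar\kappa$ and an integer $n\ge1$, and let $\delta=L/n$. For $0\le j\le n$, put

$$w_j=e^{-j\delta},\qquad v_j=(2+j\delta)w_j .$$

Apply Proposition 3 with $H=ww^\top+\varepsilon I$ and $b=\varepsilon$. Then $H\mathbf 1>0$, $c=1+\varepsilon$ and $\mu\ge e^{-2L}$. For small $\varepsilon$, we have $\kappa\le(1+3\varepsilon)e^{2L}\le\bar\kappa$. Giving $(2+L)/w_n$ units to pair $n$ shows that $\Pi^*\ge\frac12(2+L)^2-O(\varepsilon)$.

Consider a uniform scheme satisfying (2), and let $t_k=w^\top z^k$. Since $t_k^2\le2v^\top z^k$, all holdings are bounded by a constant $Y$ that depends neither on $\varepsilon$ nor on the scheme.

Suppose that pair $j$ buys in period $k$, and put $\rho=2+j\delta-t_k$. By (1), $p_k\le w_j\rho$. If $j\ge1$, condition (1) for pair $j-1$ also gives

$$w_je^\delta(\rho-\delta)-\varepsilon Y\le p_k\le w_j\rho .$$

Hence $\rho\le\delta/(1-e^{-\delta})+O(\varepsilon)$. Since $\delta/(1-e^{-\delta})<1+\delta$, we have $\rho\le1+\delta$ for small $\varepsilon$. Moreover, $\rho\le2+L-t_k$ always, and $\rho=2-t_k$ if $j=0$. In every case,

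$$p_k\le(1+\delta)\,w_j\,\chi(t_k),\qquad \chi(t)=\max\{2-t,\ \min(1,\,2+L-t),\ 0\}.$$

The function $\chi$ is nonincreasing. Therefore

$$R_T\le(1+\delta)\sum_k\chi(t_k)(t_k-t_{k-1})\le(1+\delta)\int_0^\infty\chi(t)\,dt=(1+\delta)(2+L).$$

Let $\varepsilon\to0$, then $n\to\infty$, and then $L\to\frac12\ln\bar\kappa$. The resulting lower bound on $\Pi^*/\Pi_u$ tends to $1+\frac14\ln\bar\kappa$. ∎

### E. Proof of Proposition 4

*Step 1: a doubling construction.* We build a cone $\mathcal K=\{z\in\mathbb R_+^{6n+1}:Az=0\}$, a linear map $Pz=(\ell,\nu,d)$ into $\mathbb R^3$, and numbers with $d_1=1$ and $d_{j+1}\ge2d_j$. The three coordinates represent load, value and quantity of data. Write

$$\phi_j(\ell,\nu,d)=j\ell+d/d_j-\nu .$$

We require the following.

- (a) $(1,j,d_j)\in P\mathcal K$ for all $j\le K$.
- (b) For nonzero $z\in\mathcal K$, the point $Pz$ satisfies $0<\ell\le\nu\le K\ell$ and $d\ge\ell$.
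- (c) $\phi_j\ge0$ on $P\mathcal K$ for all $j\le K$.

For $n=0$, take $\mathcal K=\mathbb R_+$ and $Pz=(z,z,z)$.

Suppose that the construction is given for $K$. Put

$$D=d_K,\qquad\alpha=D+1,\qquad\gamma=\alpha(1+KD),\qquad d_{K+j}=\gamma d_j,$$

and define $Q(\ell,\nu,d)=(\ell,\ \nu+K\ell,\ \gamma d)$. Since $\gamma\ge2D$, the extended sequence still at least doubles at each step.

Let $\mathcal B$ be the cone generated by $(1,1,1)$, $(1,K,1)$ and $(1,K,D)$. The sequence $d_j$ is increasing and convex, so $\mathcal B$ contains $(1,j,d_j)$ for all $j\le K$. Every point of $\mathcal B$ satisfies

$$0\le\ell\le\nu\le K\ell,\qquad\ell\le d\le D\ell. \tag{11}$$

Use six new nonnegative variables as the coefficients of two points $r,r'\in\mathcal B$. The new cone and map are given by

$$z\in\mathcal K,\qquad r+\alpha r'=Pz,\qquad P'(z,r,r')=r+Qr' .$$

Only one copy of the old variables is needed.

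For (a), take $(r,r')=((1,j,d_j),0)$ to obtain index $j$, and $(r,r')=(0,(1,j,d_j))$ to obtain index $K+j$. Both choices are feasible because $P\mathcal K$ is a cone.

The weak inequalities in (b) follow from (11). If the new load is zero, then the six new variables vanish. Then $Pz=0$, and so $z=0$.

For (c), fix $j\le K$, and write $r=(\ell,\nu,d)$ and $r'=(\ell',\nu',d')$. By induction, $\phi_j(r+\alpha r')\ge0$. By (11),

$$\begin{aligned}\phi_j(Qr'-\alpha r')&=-(\alpha-1)j\ell'+(\gamma-\alpha)d'/d_j+(\alpha-1)\nu'-K\ell'\\&\ge\big(-\alpha K+(\gamma-\alpha)/D\big)\ell'=0 .\end{aligned}$$

Adding these two inequalities gives $\phi_j(r+Qr')\ge0$.

For the upper half of the indices, note that $\phi_{K+j}(Qr')=\phi_j(r')$. By (11), $\phi_{K+j}(r)\ge j\ell$ and $\phi_j(r)\le(j+D)\ell\le\alpha j\ell$. Hence

$$\phi_{K+j}(r+Qr')\ge\phi_j(r)/\alpha+\phi_j(r')=\phi_j(r+\alpha r')/\alpha\ge0 .$$

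This completes the induction.

*Step 2: normalization.* Delete the coordinates that vanish on all of $\mathcal K$. The cone then contains a strictly positive vector.

Let $\lambda$ be any linear functional that is positive on $\mathcal K\setminus\{0\}$. On $\mathcal K$ it dominates a positive multiple of $S$. Therefore $\sum_i\ln z_i-\lambda(z)$ attains a maximum on $\{z>0:Az=0\}$, say at $z^\lambda$. By the first-order condition,

$$\lambda(z)=\sum_iz_i/z_i^\lambda\qquad\text{for all }z\in\ker A .$$

By (b), this applies to each coordinate of $P$. Apply it first to $d$, and rescale the variables so that $z^d=\mathbf 1$. Then $A\mathbf 1=0$, and $d=S$ on $\mathcal K$. Applying it next to $\ell$ and $\nu$ gives the strictly positive vectors $w$ and $v$. Properties 1 and 2 now follow from (a)–(c). ∎

### F. Proof of Proposition 5

Let $V(I)$ be the maximum of $\Phi$ over nonnegative vectors supported on $I$, and put $r=\sqrt{2\Pi^*/N}$. Choose $I$ to maximize $V(I)-|I|r^2/2$. The empty set and the full set both give zero, so $I$ can be taken nonempty. Then

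$$V(I\setminus\{i\})\le V(I)-r^2/2\qquad\text{for all }i\in I. \tag{12}$$

Work in $\mathbb R^I$. By (12), the maximizer $y$ for $V(I)$ is strictly positive. Hence $\Phi(z)=V(I)-\frac12\|z-y\|^2$ for all $z\in\mathbb R^I$. By (12) again, the open ellipsoid $\|z-y\|<r$ does not meet the boundary of the orthant. Its closure therefore lies in the orthant.

Let $M_I$ be the principal submatrix of $M$ on $I$. Put $u=M_I^{-1}\mathbf 1$ and $s=S(u)=\|u\|^2$. For $0\le p\le r/\sqrt s$, the vector $y-pu$ is nonnegative, and the gradient of $\Phi$ there is $p\mathbf 1$. It is thus the demand when only the users in $I$ are offered the price $p$.

Taking $p=r/\sqrt s$ shows that $S(y)\ge r\sqrt s$. The price $p=r/(2\sqrt s)$ then earns

$$p\,(S(y)-ps)\ge r^2/4=\Pi^*/(2N).\qquad∎$$

## References

[1] Z. Xiong, D. Niyato, P. Wang, Z. Han, and Y. Zhang, "Dynamic pricing for revenue maximization in mobile social data market with network effects," arXiv:1808.04039, 2018.

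[2] X. Gong, L. Duan, and X. Chen, "When network effect meets congestion effect: Leveraging social services for wireless services," in *Proc. ACM MobiHoc*, 2015.

[3] O. Candogan, K. Bimpikis, and A. Ozdaglar, "Optimal pricing in networks with externalities," *Operations Research*, vol. 60, 2012.

[4] S. Sen, C. Joe-Wong, S. Ha, and M. Chiang, "A survey of smart data pricing: Past proposals, current plans, and future trends," *ACM Computing Surveys*, vol. 46, 2013.

[5] J. Huang, A. Mani, and Z. Wang, "The value of price discrimination in large social networks," *Management Science*, vol. 68, 2022.

[6] J. Hartline, V. Mirrokni, and M. Sundararajan, "Optimal marketing strategies over social networks," in *Proc. WWW*, 2008.

[7] H. Akhlaghpour, M. Ghodsi, N. Haghpanah, V. Mirrokni, H. Mahini, and A. Nikzad, "Optimal iterative pricing over social networks," in *Proc. WINE*, 2010.

[8] Z. Cao, X. Chen, X. Hu, and C. Wang, "Pricing in social networks with negative externalities," arXiv:1410.7263, 2014.

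[9] A. Makhdoumi, A. Malekian, and A. Ozdaglar, "Strategic dynamic pricing with network effects," arXiv:1706.01131, 2017.

[10] D. A. Malueg and C. M. Snyder, "Bounding the relative profitability of price discrimination," *International Journal of Industrial Organization*, vol. 24, pp. 995–1011, 2006.

[11] D. Bergemann, F. Castro, and G. Weintraub, "Third-degree price discrimination versus uniform pricing," *Games and Economic Behavior*, vol. 131, 2022.

[12] G. Gallego and G. Berbeglia, "Bounds and heuristics for multi-product personalized pricing," arXiv:2102.03038, 2021.

[13] M. Bagnoli, S. W. Salant, and J. E. Swierzbinski, "Durable-goods monopoly with discrete demand," *Journal of Political Economy*, vol. 97, pp. 1459–1478, 1989.

[14] R. W. Cottle, "Monotone solutions of the parametric linear complementarity problem," *Mathematical Programming*, vol. 3, 1972.

[15] D. Monderer and L. S. Shapley, "Potential games," *Games and Economic Behavior*, vol. 14, 1996.

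[16] K. G. Murty, "Computational complexity of parametric linear programming," *Mathematical Programming*, vol. 19, 1980.

[17] J. Mairal and B. Yu, "Complexity analysis of the Lasso regularization path," in *Proc. ICML*, 2012.

[18] A. Ben-Tal and A. Nemirovski, "On polyhedral approximations of the second-order cone," *Mathematics of Operations Research*, vol. 26, 2001.

[19] V. Kaibel and K. Pashkovich, "Constructing extended formulations from reflection relations," in *Proc. IPCO*, 2011.
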